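# The Price of Choosing the KL Coefficient Late: Sharp Rates for Contextual Bandits and RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

In KL-regularized contextual bandits and reinforcement learning from human feedback (RLHF), on-policy data give a sample complexity of $O(\eta\log N/\epsilon)$ for a class of $N$ rewards, plus an additive term in the coverage coefficient $D^2$. Such data are collected for one value of the coefficient $\eta$, whereas $\eta$ is often tuned afterwards. We determine what this costs. If $\eta\in[1,\bar\eta]$ is revealed only after data collection, the minimax sample complexity for small $\epsilon$ and $N\gtrsim\bar\eta^2$ is

$$\Theta\Big(\min\{D^2,\sqrt{\bar\eta}\}\cdot\frac{\bar\eta\log N}{\epsilon}\Big).$$

So coverage can still be made additive, but the leading term grows to $\bar\eta^{3/2}\log N/\epsilon$. This is one case of a formula that holds for every set of coefficients and every accuracy profile. The lower bound applies to fully adaptive learners, and a two-stage algorithm attains it. As a consequence, an overhead $\kappa(\eta)$ over the known-coefficient rate is attainable at all $\eta$ together if and only if $\int_1^\infty\kappa(\eta)^{-2}d\eta<\infty$. These results hold for both ratings and preferences.

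## 1 Introduction

RLHF trains a policy to maximize reward minus $\eta^{-1}$ times its KL divergence from a reference policy $\pi_0$. Zhao et al. (2024) showed that this penalty has two statistical benefits. The sample complexity falls from order $1/\epsilon^2$ to order $1/\epsilon$. In addition, the coverage coefficient $D^2$, which multiplies the offline rate, becomes additive online. Their two-stage mixed-policy sampling algorithm (TMPS) uses $O((\eta^2D^2+\eta/\epsilon)\log N)$ labels.

The second benefit comes from labeling responses drawn from an approximation of the optimal policy for $\eta$. The dataset is therefore tied to $\eta$. Practice often runs in the opposite order. Labels are expensive and are collected once, while the coefficient is swept during training (Gao et al., 2023) or changed at decoding time (Liu et al., 2024). This leads us to ask:

> *How many labels are needed if the KL coefficient is chosen after the data are collected?*

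One might expect data from the two ends of a range to serve the middle, or a doubling grid to cost only a logarithmic factor. Both expectations are false. The answer is that the costs of individual coefficients add up along any sequence $\eta_1<\dots<\eta_K$ with

$$\sum_{j<K}\frac1{\eta_{j+1}-\eta_j}\le1,\qquad K\le D^2,$$

and that the most expensive such sequence determines the sample complexity.

### 1.1 Our Contributions

- In Section 3 we prove matching lower and upper bounds for an arbitrary set of coefficients, each with its own small tolerance (Theorems 3.4 and 3.6). The lower bound retains the full factor $\log N$ against adaptive learners.
- We deduce the $\bar\eta^{3/2}$ law and characterize the attainable overhead profiles (Corollaries 3.7 and 3.8). When $D^2\le\sqrt{\bar\eta}$, online data lose their worst-case advantage over data from $\pi_0$.
- We show that the overhead on a given instance is at most of order $1+\sqrt{\mathrm{KL}}$, where KL measures how far the least regularized policy moves from $\pi_0$. For linear classes with known context distribution it is at most logarithmic (Section 3.5).
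- In Section 4 we prove the same minimax formula for Bradley–Terry feedback.

### 1.2 Previous Understanding of Sampling across Temperatures

The optimal policies form a Gibbs family with inverse temperature $\eta$. Square roots are known to arise in the geometry of such families. Štefankovič et al. (2009) constructed annealing schedules whose length is roughly the square root of the log partition ratio. Closest to our work, Harris and Kolmogorov (2020) consider the largest probability that an energy level receives at any temperature. They show that a square-root number of temperatures, up to a logarithm, attains these maxima within a constant. They also prove nearly matching bounds for estimating the density of states. Our Lemma 3.9 is a weighted version of their covering statement for arbitrary sets of temperatures.

In those works energies are observed exactly. Here the reward must be learned from noisy labels within a function class, and geometry alone does not decide the cost. A linear class avoids the square root on every Gibbs family (Proposition 3.12), while a one-sparse linear class can pay it in full (Theorem 3.4).

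## 2 Additional Related Work

**KL-regularized bandits.** Later work gives logarithmic regret (Zhao et al., 2025a; Ji et al., 2026a) and sharp offline rates with multiplicative single-policy coverage (Zhao et al., 2025b; Ji et al., 2026b). Kim et al. (2026) and Wang et al. (2026) analyze on-policy sampling without exploration bonuses. These online results fix the coefficient before sampling. We know of no earlier lower bound that separates a known coefficient from a deferred one.

**Data that serve many policies.** Our sampler is a weighted normalized maximum likelihood distribution (Shtarkov, 1987). Its normalizer is a weighted coverability coefficient (Xie et al., 2023), taken over one regularization path. Reward-free exploration (Jin et al., 2020) also defers the objective, but there the reward is eventually revealed.

## 3 KL-Regularized Contextual Bandits with a Deferred Coefficient

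### 3.1 Problem Setup

In each round the learner sees a fresh context $x\sim d_0$, picks an action $a$ from a finite set $\mathcal A$, and receives a rating in $[0,1]$ with conditional mean $R_*(x,a)$. The function $R_*$ lies in a known class $\mathcal R$ of $[0,1]$-valued functions, with sup-norm covering numbers $N_{\mathcal R}(\cdot)$. The reference policy $\pi_0$ is known and has full support. The objective at coefficient $\eta$ is

$$Q_\eta(\pi)=\mathbb E_{x\sim d_0}\big[\mathbb E_{a\sim\pi(\cdot|x)}R_*(x,a)-\eta^{-1}\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_0(\cdot|x))\big].$$

Write $\pi_R^\eta\propto\pi_0e^{\eta R}$ and $\pi_*^\eta=\pi_{R_*}^\eta$. Substituting this form gives

$$\mathrm{Gap}_\eta(\pi):=\max_{\pi'}Q_\eta(\pi')-Q_\eta(\pi)=\eta^{-1}\mathbb E_x\mathrm{KL}(\pi(\cdot|x)\,\|\,\pi_*^\eta(\cdot|x)).\tag{1}$$

For a function $f(x,a)$ we use

$$\|f\|_\pi^2=\mathbb E_x\mathbb E_{a\sim\pi}f^2,\qquad V_\pi(f)=\mathbb E_x\mathrm{Var}_{a\sim\pi}f,\qquad \mathrm{osc}(f)=\sup_{x,a,a'}|f(x,a)-f(x,a')|.$$

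**Definition 3.1 (Data coverage; Zhao et al., 2024).** A problem has coverage at most $D^2$, where $D\ge1$, if $\|R-R'\|_\infty^2\le D^2\|R-R'\|_{\pi_0}^2$ for all $R,R'\in\mathcal R$.

**Definition 3.2 (Deferred coefficient).** The learner is given a compact *menu* $\mathcal E\subset(0,\infty)$ with maximum $\bar\eta$, and a continuous *tolerance* $\epsilon:\mathcal E\to(0,\infty)$. It interacts for $T$ rounds, is then told some $\eta\in\mathcal E$, and outputs a policy $\hat\pi^\eta$. It *succeeds* if, for each $R_*\in\mathcal R$ and each $\eta\in\mathcal E$, we have $\mathrm{Gap}_\eta(\hat\pi^\eta)\le\epsilon(\eta)$ with probability at least $1/2$.

Our lower bounds use this weak notion of success. Our upper bounds hold for all $\eta\in\mathcal E$ on a single event.

Set $\omega(\eta)=\eta/\epsilon(\eta)$. Up to the factor $\log N$, this is the cost of $\eta$ when it is known in advance.

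**Definition 3.3 (Ladders).** A *ladder* of length $K$ is a sequence $\eta_1<\dots<\eta_K$ with $\sum_{j<K}(\eta_{j+1}-\eta_j)^{-1}\le1$. For $k\ge1$, let

$$H_k=\sup\Big\{\sum_{j=1}^K\omega(\eta_j):\ \eta_1,\dots,\eta_K\text{ is a ladder in }\mathcal E,\ K\le k\Big\}.$$

A subsequence of a ladder is a ladder. By Cauchy–Schwarz, $(K-1)^2\le\eta_K-\eta_1$, so every ladder in $\mathcal E$ has length at most $1+\sqrt{\bar\eta}$.

### 3.2 Lower Bound

**Theorem 3.4.** Let $D^2\ge4$ and $N\ge32\min\{D^2,1+\sqrt{\bar\eta}\}^4$. Suppose that $\epsilon(\eta)\le2^{-12}\min\{\eta,1/\eta\}$ on $\mathcal E$. There is a problem with $|\mathcal R|\le N$ and coverage at most $D^2$ on which every successful learner needs

$$T=\Omega(H_{D^2}\log N).$$

This holds even if the learner knows $d_0$ and chooses every action adaptively.

The hard instance has one reward level for each coefficient in a ladder. At one unknown level, one unknown feature of the context slightly changes the reward. An adaptive learner would like to locate that level cheaply and then study it alone. We prove that detecting the change costs as much as identifying the feature, so every level must be paid for in full.

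The next result shows that the existing sampling rule cannot simply be reused.

**Proposition 3.5.** Let $D^2\ge12$, $N\ge16$, $W>0$ and $\epsilon\le2^{-12}\min\{\eta,1/\eta\}$. Consider learners that draw every action from some $\pi_R^t$ with $R\in\mathcal R$, $t\ge0$ and $|t-\eta|\ge W$, where $R$ and $t$ may be chosen adaptively. There is a problem with $|\mathcal R|=N$ and coverage at most $D^2$ on which such learners need

$$\Omega\big(\min\{D^2,e^{W/8}\}\cdot\eta\log N/\epsilon\big)$$

rounds to succeed at the single coefficient $\eta$.

TMPS run at coefficient $2\eta$ has $W=\eta$. The grid $\{0,1,2,4,\dots\}$ has $W=\eta/3$ at $\eta=3\cdot2^k$. Both therefore pay the offline factor $D^2$ once $\eta$ exceeds a constant multiple of $\log D$.

### 3.3 The Proposed Algorithm

We keep the first stage and the pooled regression of TMPS, and change the second-stage sampler.

**Algorithm 1 (Two-stage envelope sampling).** The inputs are a compact set $\mathcal E'\subseteq\mathcal E$ and sample sizes $m,n$.

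1. Collect $m$ ratings using $\pi_0$. Let $\hat R_0$ be the least squares fit in $\mathcal R$.
2. Form the policy
$$\mu(a|x)\propto\max_{\eta\in\mathcal E'}\ \omega(\eta)\,\pi^\eta_{\hat R_0}(a|x).$$
If $\mathcal E'$ is empty, take $\mu=\pi_0$.
3. Collect $n$ ratings using $\mu$. Let $\hat R$ be the least squares fit to all $m+n$ ratings.
4. When $\eta$ is revealed, output $\pi^\eta_{\hat R}$.

Each action is thus sampled at the rate required by the coefficient that needs it most. One reward model serves the whole menu.

### 3.4 Theoretical Guarantees

**Review of previous analysis.** For $\mathcal E=[1,\bar\eta]$, the arguments of Zhao et al. (2024) offer two options. Sampling only from $\pi_0$ multiplies the known-coefficient rate by $D^2$. Running TMPS at every integer coefficient multiplies it by $\bar\eta$. Their lower bound does not rule out a constant overhead.

**Sharp results and analysis.** Let $L=16\log\big(N_{\mathcal R}(\tfrac1{m+n})/\delta\big)+6$.

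**Theorem 3.6.** Suppose coverage is at most $D^2$. Put $H=H_{D^2}$ and $\mathcal E'=\{\eta\in\mathcal E:\omega(\eta)\ge4H/D^2\}$. If

$$m\ge(4\bar\eta^2D^2+2H)L,\qquad n\ge11HL,$$

then with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Gap}_\eta(\pi^\eta_{\hat R})\le\epsilon(\eta)$ for all $\eta\in\mathcal E$.

The burn-in $\bar\eta^2D^2L$ is that of TMPS and does not depend on the tolerance. Hence, under the conditions of Theorem 3.4 and once $H_{D^2}\ge\bar\eta^2D^2$, **the minimax sample complexity is $\Theta(H_{D^2}\log N)$**, with universal constants.

**Corollary 3.7 (A range of coefficients).** Let $\mathcal E=[1,\bar\eta]$ with $\bar\eta\ge2$, let $D^2\ge4$ and $N\ge512\bar\eta^2$, and let the tolerance be a constant $\epsilon\le2^{-12}/\max\{\bar\eta,D^2\sqrt{\bar\eta}\}$. The minimax sample complexity is

$$\Theta\big(\min\{D^2,\sqrt{\bar\eta}\}\cdot\bar\eta\log N/\epsilon\big).$$

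One can also ask that the overhead at each coefficient depend only on that coefficient. Let $\kappa:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing. Call $\kappa$ *attainable* if there is a constant $C$ with the following property. For all $\bar\eta$, $D$ and $N\ge2$, and all sufficiently large $T$, the tolerance

$$\epsilon(\eta)=C\kappa(\eta)\cdot\frac{\eta\log N}{T}$$

can be met on $[1,\bar\eta]$ in $T$ rounds, for every problem with $|\mathcal R|\le N$ and coverage at most $D^2$.

**Corollary 3.8 (Attainable overheads).** The profile $\kappa$ is attainable if and only if $\int_1^\infty\kappa(\eta)^{-2}\,d\eta<\infty$.

For example, $\sqrt\eta\,\log(e\eta)$ is attainable and $\sqrt{\eta\log(e\eta)}$ is not.

The proof of Theorem 3.6 has two parts. Details are in Appendix A.3.

**Part I: Covering the regularization path.** The cost of the sampler is its normalizer, which is bounded by

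$$\Lambda_{\mathcal E'}(R)=\sup_x\sum_a\max_{\eta\in\mathcal E'}\omega(\eta)\pi_R^\eta(a|x).$$

**Lemma 3.9.** For every $[0,1]$-valued $R$, every $x$ and every nonempty compact $\mathcal E'\subseteq\mathcal E$, there is a ladder $\eta_1,\dots,\eta_K$ in $\mathcal E'$ such that

$$\max_{\eta\in\mathcal E'}\omega(\eta)\pi_R^\eta(a|x)\le e\sum_{j=1}^K\omega(\eta_j)\pi_R^{\eta_j}(a|x)\quad\text{for all }a.$$

Summing over $a$ bounds the normalizer by $e$ times the weight of a ladder. The lemma also shows that $\mu$ can be replaced in Theorem 3.6 by a mixture of at most $1+\sqrt{\bar\eta}$ Gibbs policies in each context.

**Part II: Transferring the regression error.** We use the following form of the decomposition of Zhao et al. (2024).

**Lemma 3.10.** Let $R$ be bounded and $f=R-R_*$. The ratio $\pi_R^\eta/\pi_*^\eta$ lies between $e^{-\eta\,\mathrm{osc}(f)}$ and $e^{\eta\,\mathrm{osc}(f)}$, and

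$$\mathrm{Gap}_\eta(\pi_R^\eta)\le\min\Big\{\frac\eta8\,\mathrm{osc}(f)^2,\ \frac\eta2e^{\eta\,\mathrm{osc}(f)}V_{\pi_*^\eta}(f)\Big\}.$$

The first bound handles coefficients outside $\mathcal E'$ using only data from $\pi_0$. The second handles $\mathcal E'$ using data from $\mu$.

### 3.5 Results under Additional Structure

The normalizer $\Lambda=\Lambda_{\mathcal E}$ also describes the cost near a given instance.

**Theorem 3.11.**

(a) Run Algorithm 1 with $\mathcal E'=\mathcal E$, $m\ge4\bar\eta^2D^2L$ and $n\ge11\Lambda(R_*)L$. Then the conclusion of Theorem 3.6 holds. For a constant tolerance $\epsilon$,

$$\Lambda(R_*)\le\frac{\bar\eta}{\epsilon}\Big(1+\sqrt{\rho/8}\Big),\qquad\rho=\sup_x\mathrm{KL}\big(\pi_*^{\bar\eta}(\cdot|x)\,\|\,\pi_0(\cdot|x)\big).$$

(b) Fix any law with atoms $r_1,\dots,r_K\in[1/4,3/4]$ and masses $p_l>0$, and let $N\ge32K^4$. For all sufficiently small tolerances there is a problem with $|\mathcal R|\le N$ and coverage at most $2/\min_lp_l$ with the following two properties. Every $R\in\mathcal R$ is uniformly within $1/\bar\eta$ of a base reward that has this law under $\pi_0$. Every successful learner needs $\Omega(\max_{R\in\mathcal R}\Lambda(R)\log N)$ rounds.

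Particular classes can be much cheaper than the worst class of their size.

**Proposition 3.12 (Linear rewards).** Let $R_*=\langle\theta_*,\phi\rangle$ with $\phi(x,a)\in\mathbb R^d$. Suppose that $d_0$ is known, that $\Sigma_0=\mathbb E_{\pi_0}\phi\phi^\top$ is invertible, that $\phi^\top\Sigma_0^{-1}\phi\le D^2$ everywhere, and that $\bar\eta\ge1$. Then

$$O\Big(\big(\bar\eta^2D^2+\max_{\mathcal E}\omega\big)\,d\log(2\bar\eta/\delta)\Big)$$

ratings suffice to meet all tolerances with probability at least $1-\delta$.

## 4 Reinforcement Learning from Preference Feedback

### 4.1 Problem Setup

The learner now selects two actions $a^1,a^2$ and observes a bit with mean $\sigma(R_*(x,a^1)-R_*(x,a^2))$, where $\sigma(u)=1/(1+e^{-u})$. Rewards still lie in $[0,1]$.

Comparisons do not reveal shifts that depend only on the context, so we use the centered coverage condition of Zhao et al. (2024). It requires that for all $R,R'\in\mathcal R$ there be a function $b(x)$ with

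$$\|R-R'-b\|_\infty^2\le D^2V_{\pi_0}(R-R').$$

In Algorithm 1 we draw both actions independently from the current sampler. We fit the preference probabilities by least squares.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Lower bound).** Theorem 3.4 holds for preference feedback and centered coverage, provided that also $\epsilon(\eta)\le\eta/(144\log N)$ on $\mathcal E$.

**Theorem 4.2 (Upper bound).** Theorems 3.6 and 3.11(a) hold for preference feedback and centered coverage, with $18L$ in place of $L$.

So the minimax sample complexity for small tolerances is again $\Theta(H_{D^2}\log N)$. Corollary 3.8 carries over unchanged, and Corollary 3.7 carries over under the extra condition on $\epsilon$.

## 5 Conclusions and Future Work

The benefit of on-policy data depends on knowing the KL coefficient while sampling. When the coefficient is deferred, the sample complexity is set by the most expensive ladder in the menu, and two stages of data collection attain it.

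Our bounds match when the tolerance is small and $N$ is at least a fixed power of the ladder length. We have not shown that the burn-in is optimal, and we have not tracked the reward scale in the preference model. It also remains to find which property of a reward class separates Theorem 3.4 from Proposition 3.12.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Gao, L., Schulman, J. and Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML*.
- Harris, D. G. and Kolmogorov, V. (2020). Parameter estimation for Gibbs distributions. arXiv:2007.10824.
- Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *JMLR*.
- Ji, K., Zhao, Q., Zhao, H., Di, Q. and Gu, Q. (2026a). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
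- Ji, K., Di, Q., Zhao, H., Zhao, Q. and Gu, Q. (2026b). On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141.
- Jin, C., Krishnamurthy, A., Simchowitz, M. and Yu, T. (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Kim, J., Yun, J., Lee, J. D. and Jun, K.-S. (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- Liu, T., Guo, S., Bianco, L. et al. (2024). Decoding-time realignment of language models. *ICML*.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.*
- Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *J. ACM*.
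- Wang, Z., Hong, H. and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Xie, T., Foster, D. J., Bai, Y., Jiang, N. and Kakade, S. M. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Zhao, H., Ye, C., Gu, Q. and Zhang, T. (2024). Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625.
- Zhao, H., Ye, C., Xiong, W., Gu, Q. and Zhang, T. (2025a). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.
- Zhao, Q., Ji, K., Zhao, H., Zhang, T. and Gu, Q. (2025b). Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051.

## Appendix A. Proofs from Section 3

### A.1 Proof of Theorem 3.4

We first isolate the search problem. Choosing a rarely queried level under a null model is standard (Auer et al., 2002). That detection can be as hard as recovery is known for sparse regression with a nonadaptive design (Reeves et al., 2019). Here we must handle a learner that sees the features before choosing its query.

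Fix $K\ge1$, $M\ge32K^3$ and $\gamma_1,\dots,\gamma_K\in(0,1/4]$. In each round a learner sees a fresh context, whose law does not depend on the model and which contains a uniform vector $\xi\in\{\pm1\}^M$. It makes a query that *touches* at most two of $K$ levels. Under model $(j,i)\in[K]\times[M]$ it receives a bit with mean

$$b+\mathbf 1\{\text{the query touches }j\}\,(\alpha\xi_i+\beta).$$

Here $b\in[1/4,3/4]$ depends only on the query. The numbers $\alpha,\beta$ depend only on the query and $j$, and satisfy

$$|\alpha|+|\beta|\le\gamma_j,\qquad\beta^2\le\gamma_j^2/\log M.\tag{2}$$

After $T$ rounds the learner outputs guesses $\hat\imath_1,\dots,\hat\imath_K\in[M]$.

**Lemma A.1.** Let $G=\sum_j\gamma_j^{-2}$ and $c=2^{-14}$. If $T\le cG\log M$, then $\mathbb P_{j,i}(\hat\imath_j=i)<1/2$ for some $(j,i)$.

*Proof.* Include the learner's random seed in the history. For $b\in[1/4,3/4]$ we have

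$$\mathrm{KL}(\mathrm{Ber}(b+v)\|\mathrm{Ber}(b))\le\chi^2(\mathrm{Ber}(b+v)\|\mathrm{Ber}(b))=\frac{v^2}{b(1-b)}\le6v^2.\tag{3}$$

*Step 1: choose a level.* Let $\mathbb P_\emptyset$ be the law when every bit has mean $b$. Let $n_j$ count the queries touching $j$, so $\sum_jn_j\le2T$. The levels with $\gamma_j^{-2}\ge G/(2K)$ contribute at least $G/2$ to $G$. One of them therefore has $\mathbb E_\emptyset n_j\le4T\gamma_j^{-2}/G$. Fix this $j$, and put $\gamma=\gamma_j$ and $B=\lfloor32c\gamma^{-2}\log M\rfloor$. By Markov's inequality and the choice of $j$,

$$\mathbb P_\emptyset(n_j>B)\le1/8,\qquad T\gamma^2\le2cK\log M.\tag{4}$$

*Step 2: truncate.* Let $\tilde{\mathbb P}_i$ be the law when the first $B$ queries touching $j$ are answered by model $(j,i)$ and all other queries by the null model. It agrees with $\mathbb P_{j,i}$ on events contained in $\{n_j\le B\}$.

Let $X_i^t$ be the likelihood ratio of $\tilde{\mathbb P}_i$ to $\mathbb P_\emptyset$ after $t$ rounds. Let $B_t\le B$ count the queries answered by model $(j,i)$ up to then. By (3), $(X_i^t)^2(1+6\gamma^2)^{-B_t}$ is a supermartingale under $\mathbb P_\emptyset$. Hence $\mathbb E_\emptyset(X_i^t)^2\le e^{6B\gamma^2}\le M^{1/6}$, and

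$$\frac1M\mathbb E_\emptyset\max_iX_i^t\le\frac1M\Big(\sum_i\mathbb E_\emptyset(X_i^t)^2\Big)^{1/2}\le M^{-5/12}.\tag{5}$$

The events $\{\hat\imath_j=i\}$ are disjoint, so (5) gives $\frac1M\sum_i\tilde{\mathbb P}_i(\hat\imath_j=i)\le M^{-5/12}$.

*Step 3: the level is not detected.* Let $\bar{\mathbb P}=\frac1M\sum_i\tilde{\mathbb P}_i$. Under this mixture, the posterior of $i$ before the $t$-th bit is $w_i^t=X_i^{t-1}/\sum_kX_k^{t-1}$. The new vector $\xi^t$ is independent of $w^t$. Therefore

$$\bar{\mathbb E}\langle w^t,\xi^t\rangle^2=\bar{\mathbb E}\|w^t\|_2^2\le\bar{\mathbb E}\max_iw_i^t=\frac1M\mathbb E_\emptyset\max_iX_i^{t-1}\le M^{-5/12}.$$

Under $\bar{\mathbb P}$, the conditional mean of the bit is $b+\alpha\langle w^t,\xi^t\rangle+\beta$ on the first $B$ queries touching $j$, and $b$ otherwise. The chain rule and (2)–(4) give

$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_\emptyset)\le12\gamma^2TM^{-5/12}+\frac{12B\gamma^2}{\log M}\le24cKM^{-5/12}\log M+384c.$$

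Since $K\le M^{1/3}$ and $M^{-1/12}\log M\le12/e<4.5$, this is at most $492c\le1/32$. Pinsker's inequality and (4) yield $\bar{\mathbb P}(n_j>B)\le1/4$.

Combining Steps 2 and 3, and using $M\ge32$,

$$\frac1M\sum_i\mathbb P_{j,i}(\hat\imath_j=i)\le M^{-5/12}+\frac14<\frac12.\qquad\square$$

**The hard family.** Take values $r_l\in[1/4,3/4]$, a positive probability vector $(p_l)_{l\le K}$, amplitudes $\gamma_l\in(0,1/4]$ and a number $\nu\in[0,1/2]$.

- A context is $x=(z,\xi)$, where $z\in\{0,1\}$ has $\mathbb P(z=0)=\nu$, and $\xi$ is independent and uniform on $\{\pm1\}^M$.
- An action is a pair $(l,s)\in[K]\times\{\pm1\}$. We call $l$ its level.
- The reference policy gives $(l,s)$ probability $p_l/2$ when $z=1$, and $1/(2K)$ when $z=0$.
- Ratings are Bernoulli. The class consists of the $KM$ functions
$$R_{j,i}(x,(l,s))=r_l+\mathbf 1\{l=j\}\,\gamma_j\,s\,\xi_i.$$

Let $\bar p_l=\nu/K+(1-\nu)p_l$, and let $f=R_{j,i}-R_{j',i'}$ be nonzero. If $j=j'$, then $\|f\|_\infty^2=4\gamma_j^2$ and $\|f\|_{\pi_0}^2=2\bar p_j\gamma_j^2$. If $j\ne j'$, then $\|f\|_\infty^2=\max\{\gamma_j^2,\gamma_{j'}^2\}$ and $\|f\|_{\pi_0}^2=\bar p_j\gamma_j^2+\bar p_{j'}\gamma_{j'}^2$. Thus

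$$\text{coverage is at most }2/\min_l\bar p_l.\tag{6}$$

Put $q_j(\eta)=p_je^{\eta r_j}/\sum_lp_le^{\eta r_l}$.

**Lemma A.2.** Suppose $\eta\gamma_j\le1$ and $i\ne i'$. The gaps of any policy at coefficient $\eta$ under $R_{j,i}$ and under $R_{j,i'}$ sum to at least $q_j(\eta)\eta\gamma_j^2/6$.

*Proof.* With probability at least $1/4$, the context has $z=1$ and $\xi_i\ne\xi_{i'}$. Fix such a context, let $P,P'$ be the two optimal policies there, and put $u=\eta\gamma_j$. In both policies the unnormalized weight of level $j$ is multiplied by $\cosh u$. So they give this level the same mass $q'\ge q_j(\eta)$, and they agree elsewhere. Hence

$$\sum_a\sqrt{P(a)P'(a)}=1-q'\Big(1-\frac1{\cosh u}\Big)\le1-\frac{q_j(\eta)u^2}{3},$$

using $\cosh u\ge1+u^2/2$ and $u\le1$. For any $\pi$, Jensen's inequality gives

$$\mathrm{KL}(\pi\|P)+\mathrm{KL}(\pi\|P')\ge-2\log\sum_a\sqrt{P(a)P'(a)}\ge\tfrac23q_j(\eta)u^2.$$

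Averaging over contexts and applying (1) proves the claim. $\square$

**Lemma A.3.** Choose any $\eta_1,\dots,\eta_K\in\mathcal E$. Set $\lambda_j=\omega(\eta_j)q_j(\eta_j)$ and $\gamma_j=4/\sqrt{\lambda_j}$. Suppose $\gamma_j\le\min\{1/4,1/\eta_j\}$ for all $j$, and $M\ge32K^3$. Then every successful learner on the hard family has

$$T>2^{-18}\log M\sum_j\lambda_j.$$

*Proof.* At $\eta_j$, the bound of Lemma A.2 equals $\frac83\epsilon(\eta_j)>2\epsilon(\eta_j)$. So $\hat\pi^{\eta_j}$ meets its tolerance under $R_{j,i}$ for at most one $i$. Let $\hat\imath_j$ be that index, or $1$ if there is none. A successful learner has $\mathbb P_{j,i}(\hat\imath_j=i)\ge1/2$ for all $(j,i)$. Apply Lemma A.1, where the query $(l,s)$ touches level $l$, with $b=r_l$, $\alpha=\gamma_js$ and $\beta=0$. $\square$

*Proof of Theorem 3.4.* Let $k=\lfloor D^2/4\rfloor$, so that $D^2\le8k$. Splitting a ladder into eight pieces shows $H_{D^2}\le8H_k$. Choose a ladder $\eta_1,\dots,\eta_K$ with $K\le k$ and $\sum_j\omega(\eta_j)\ge H_{D^2}/16$. Define

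$$r_1=\frac14,\qquad r_{l+1}=r_l+\frac1{2(\eta_{l+1}-\eta_l)},\qquad\frac{p_{l+1}}{p_l}=\exp\Big(-(r_{l+1}-r_l)\frac{\eta_l+\eta_{l+1}}2\Big).$$

The ladder condition gives $r_K\le3/4$. Moreover,

$$\frac{q_{l+1}(\eta)}{q_l(\eta)}=\exp\Big((r_{l+1}-r_l)\Big(\eta-\frac{\eta_l+\eta_{l+1}}2\Big)\Big).$$

This ratio is at most $e^{-1/4}$ for $\eta\le\eta_l$, and at least $e^{1/4}$ for $\eta\ge\eta_{l+1}$. Hence $q_l(\eta_j)\le e^{-|l-j|/4}q_j(\eta_j)$. Since $\sum_{h\ge1}e^{-h/4}\le4$, we obtain $q_j(\eta_j)\ge1/9$.

The amplitudes in Lemma A.3 thus satisfy $\gamma_j^2\le144\epsilon(\eta_j)/\eta_j$. By the assumption on the tolerance, $\gamma_j\le\min\{1/4,1/\eta_j\}$.

Take $\nu=1/2$, so that coverage is at most $4K\le D^2$ by (6). Take $M=\lfloor N/K\rfloor$. Since $N\ge32K^4$, we have $M\ge32K^3$ and $M^2\ge N$. Lemma A.3 now gives $T=\Omega(H_{D^2}\log N)$. $\square$

### A.2 Proof of Proposition 3.5

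Use the hard family with $K=3$, $(r_1,r_2,r_3)=(\frac14,\frac12,\frac34)$, $p_l\propto e^{-\eta r_l}$, $M=N$ and $\nu=6/D^2$. Keep only the functions $R_{2,i}$, with amplitude $\gamma=\sqrt{48\epsilon/\eta}\le\min\{1/8,1/\eta\}$. By (6), coverage is at most $D^2$. Since $q_2(\eta)=1/3$, Lemma A.2 shows that an $\epsilon$-optimal policy identifies $i$.

When $z=1$, compare level 2 with the heavier of the other two levels. Its mass under any permitted $\pi_R^t$ is at most

$$e^{t\gamma-|t-\eta|/4}\le e^{\eta\gamma-|t-\eta|/8}\le e^{1-W/8}.$$

So each query reaches level 2 with probability at most $\zeta=6/D^2+e^{1-W/8}$. By (3) and the chain rule, $\mathrm{KL}(\mathbb P_{2,i}\|\mathbb P_\emptyset)\le6\gamma^2\zeta T$.

Fano's inequality bounds the average probability of identifying $i$ by $(6\gamma^2\zeta T+\log2)/\log N$. For $N\ge16$, success therefore requires $T\ge\log N/(24\gamma^2\zeta)$. $\square$

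### A.3 Proof of Theorem 3.6

*Proof of Lemma 3.9.* Fix $x$ and omit it from the notation. Put $g_\eta(r)=\omega(\eta)e^{\eta r}/\mathbb E_{\pi_0}e^{\eta R}$, so that $\omega(\eta)\pi_R^\eta(a)=\pi_0(a)g_\eta(R(a))$. For each value $r$ taken by $R$, let $\tau(r)\in\mathcal E'$ maximize $g_\eta(r)$. For two such values $r$ and $s$,

$$\frac{g_{\tau(r)}(r)}{g_{\tau(s)}(r)}=e^{(\tau(r)-\tau(s))(r-s)}\,\frac{g_{\tau(r)}(s)}{g_{\tau(s)}(s)}\le e^{(\tau(r)-\tau(s))(r-s)}.\tag{7}$$

Let $s_1$ be the smallest value of $R$. Given $s_j$, let $s_{j+1}$ be the smallest value $r>s_j$ with $(\tau(r)-\tau(s_j))(r-s_j)>1$. Stop when there is none, and set $\eta_j=\tau(s_j)$.

Then $\eta_{j+1}>\eta_j$ and $(\eta_{j+1}-\eta_j)^{-1}<s_{j+1}-s_j$. These differences sum to at most $1$, so the $\eta_j$ form a ladder. For any value $r$, take the largest $j$ with $s_j\le r$. By construction and (7), $g_{\tau(r)}(r)\le e\,g_{\eta_j}(r)$. $\square$

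*Proof of Lemma 3.10.* The ratio equals $e^{\eta f}/\mathbb E_{\pi_*^\eta}e^{\eta f}$, which gives the first claim. Fix $x$ and let $\psi(s)=\log\mathbb E_{\pi_*^\eta}e^{s\eta f}$. Then

$$\mathrm{KL}(\pi_R^\eta\|\pi_*^\eta)=\psi'(1)-\psi(1)=\int_0^1s\psi''(s)\,ds=\eta^2\int_0^1s\,\mathrm{Var}_{\pi^\eta_{R_*+sf}}(f)\,ds.\tag{8}$$

Each variance is at most $\mathrm{osc}(f)^2/4$. Also, since $\mathrm{Var}_\pi f=\min_b\mathbb E_\pi(f-b)^2$,

$$\pi\le C\pi'\quad\text{implies}\quad\mathrm{Var}_\pi f\le C\,\mathrm{Var}_{\pi'}f.\tag{9}$$

So each variance in (8) is at most $e^{\eta\,\mathrm{osc}(f)}\mathrm{Var}_{\pi_*^\eta}f$. Now apply (1). $\square$

*Proof of Theorem 3.6.* Put $f_0=\hat R_0-R_*$ and $f=\hat R-R_*$. By Lemma C.1, with probability at least $1-\delta$,

$$m\|f_0\|_{\pi_0}^2\le L,\qquad m\|f\|_{\pi_0}^2+n\|f\|_\mu^2\le L.$$

Together with coverage, this gives

$$\max\{\mathrm{osc}(f_0)^2,\mathrm{osc}(f)^2\}\le4D^2L/m\le\bar\eta^{-2},\qquad V_\mu(f)\le L/n.\tag{10}$$

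The rest of the proof uses only (10).

If $\eta\notin\mathcal E'$, then $\omega(\eta)D^2<4H$, and Lemma 3.10 gives

$$\mathrm{Gap}_\eta(\pi^\eta_{\hat R})\le\frac{\eta D^2L}{2m}\le\epsilon(\eta)\frac{2HL}{m}\le\epsilon(\eta).$$

If $\eta\in\mathcal E'$, the ratio bound and the definition of $\mu$ give

$$\omega(\eta)\pi_*^\eta\le e\,\omega(\eta)\pi^\eta_{\hat R_0}\le e\,\Lambda_{\mathcal E'}(\hat R_0)\,\mu.$$

By Lemma 3.10, (9) and (10),

$$\mathrm{Gap}_\eta(\pi^\eta_{\hat R})\le\epsilon(\eta)\cdot\frac{e^2\Lambda_{\mathcal E'}(\hat R_0)L}{2n}.\tag{11}$$

It remains to bound the normalizer. A ladder in $\mathcal E'$ of length $\lfloor D^2\rfloor\ge D^2/2$ would have weight at least $2H$, contradicting the definition of $H$. So every ladder in $\mathcal E'$ is shorter than this, and hence has weight at most $H$. Lemma 3.9 gives $\Lambda_{\mathcal E'}(\hat R_0)\le eH$. Since $e^3/2<11$, the right side of (11) is at most $\epsilon(\eta)$. $\square$

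### A.4 Proofs of Corollaries 3.7 and 3.8

*Proof of Corollary 3.7.* The bound on ladder length gives $H_{D^2}\le\min\{D^2,1+\sqrt{\bar\eta}\}\bar\eta/\epsilon$.

For the reverse inequality, take $K=\min\{\lfloor D^2\rfloor,\lceil\sqrt{\bar\eta/2}\rceil\}$ equally spaced points spanning $[\bar\eta/2,\bar\eta]$, or the single point $\bar\eta$ if $K=1$. Their reciprocal gaps sum to $2(K-1)^2/\bar\eta\le1$. So $H_{D^2}\ge K\bar\eta/(2\epsilon)$.

The assumptions imply those of Theorem 3.4, and they give $\bar\eta^2D^2=O(H_{D^2})$. Theorems 3.4 and 3.6 complete the proof. $\square$

*Proof of Corollary 3.8.* Let $h$ be the supremum of $\sum_j1/\kappa(\eta_j)$ over all ladders in $[1,\infty)$. The stated tolerance has $\omega(\eta)=T/(C\kappa(\eta)\log N)$.

Suppose $h<\infty$. Theorem 3.6 with $\delta=1/2$ needs $O(\bar\eta^2D^2\log N+hT/C)$ rounds. This is at most $T$ when $C$ is a large multiple of $h$ and $T$ is large.

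Suppose $h=\infty$, and fix $C$. Choose a ladder whose sum exceeds a sufficiently large multiple of $C$. Then choose $\bar\eta$, $D$ and $N$ large enough for this ladder and for Theorem 3.4. For all large $T$, that theorem requires more than $T$ rounds. Hence $\kappa$ is attainable exactly when $h<\infty$.

Let $I=\int_1^\infty\kappa^{-2}$. For any ladder, Cauchy–Schwarz and the monotonicity of $\kappa$ give

$$\sum_{j\ge2}\frac1{\kappa(\eta_j)}\le\Big(\sum_{j\ge2}\frac{\eta_j-\eta_{j-1}}{\kappa(\eta_j)^2}\Big)^{1/2}\le\sqrt I.$$

So $h\le1/\kappa(1)+\sqrt I$.

Conversely, suppose $h<\infty$. Set $\eta_1=1$ and $\eta_{j+1}=\eta_j+h\kappa(\eta_j)$, so that $\eta_j\to\infty$. If the first $J$ points form a ladder, then

$$\sum_{j\le J}\frac1{\eta_{j+1}-\eta_j}=\frac1h\sum_{j\le J}\frac1{\kappa(\eta_j)}\le1,$$

and the first $J+1$ points also form one. By induction, $\sum_j1/\kappa(\eta_j)\le h$. Therefore $I\le\sum_j(\eta_{j+1}-\eta_j)/\kappa(\eta_j)^2\le h^2$. $\square$

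### A.5 Proof of Theorem 3.11

(a) By (10) and the ratio bound, $\Lambda(\hat R_0)\le e\Lambda(R_*)$. Inequality (11) gives the first claim.

For the second claim, fix $x$ and let $v_t^2=\mathrm{Var}_{\pi_*^t}R_*$. Since $\partial_t\pi_*^t(a)=\pi_*^t(a)(R_*(a)-\mathbb E_{\pi_*^t}R_*)$, the negative parts satisfy $\sum_a(\partial_t\pi_*^t(a))_-\le v_t/2$. For every $\eta\le\bar\eta$,

$$\eta\pi_*^\eta(a)\le\bar\eta\pi_*^{\bar\eta}(a)+\int_0^{\bar\eta}t\,(\partial_t\pi_*^t(a))_-\,dt.$$

The calculation in (8) shows that $\int_0^{\bar\eta}tv_t^2\,dt=\mathrm{KL}(\pi_*^{\bar\eta}\|\pi_0)\le\rho$. Summing over $a$ and applying Cauchy–Schwarz,

$$\sum_a\max_{\eta\le\bar\eta}\eta\pi_*^\eta(a)\le\bar\eta+\frac12\Big(\frac{\bar\eta^2}{2}\,\rho\Big)^{1/2}=\bar\eta\big(1+\sqrt{\rho/8}\big).$$

(b) Use the hard family with the given $r_l$ and $p_l$, with $\nu=0$ and $M=\lfloor N/K\rfloor$. Let $\eta_j$ maximize $\omega(\eta)q_j(\eta)$ over $\mathcal E$. Then $\sum_j\lambda_j$ equals $\Lambda$ of the base reward $(l,s)\mapsto r_l$.

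For small tolerances, $\gamma_j=4/\sqrt{\lambda_j}\le\min\{1/4,1/\bar\eta\}$ for every $j$. The ratio bound gives $\Lambda(R_{j,i})\le e^2\sum_l\lambda_l$. Lemma A.3 and (6) complete the proof. $\square$

### A.6 Proof of Proposition 3.12

Let $\mu$ be a policy for which $\Sigma_\mu=\mathbb E_\mu\phi\phi^\top$ is invertible. A block of $n$ ratings $y_s$ collected with $\mu$ gives the unbiased estimate $\tilde\theta=\Sigma_\mu^{-1}\frac1n\sum_s\phi_sy_s$, whose covariance is at most $\Sigma_\mu^{-1}/n$. For a positive definite $S$, put $\varrho^2=4\,\mathrm{tr}(S\Sigma_\mu^{-1})/n$. Markov's inequality gives $\|\tilde\theta-\theta_*\|_S\le\varrho$ with probability at least $3/4$.

We amplify this by the usual median device (see Hsu and Sabato, 2016). Among $k$ independent blocks, more than half are within $\varrho$ of $\theta_*$ with probability at least $1-e^{-k/8}$. On this event, select a block estimate that is within $2\varrho$ of more than half of the block estimates. It is within $3\varrho$ of $\theta_*$, so

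$$\|\hat\theta-\theta_*\|_S^2\le36\,\mathrm{tr}(S\Sigma_\mu^{-1})/n.\tag{12}$$

Take $k=\lceil8\log((\bar\eta+2)/\delta)\rceil$ and $n=\lceil d(288\bar\eta^2D^2+724\max\omega)\rceil$.

In the first stage, apply (12) with $\mu=\pi_0$ and $S=\Sigma_0$. The resulting $\hat R_0$ has $\mathrm{osc}(\hat R_0-R_*)\le1/\bar\eta$.

For $t=0,1,\dots,\lfloor\bar\eta\rfloor$, let $\Sigma_t$ be the second moment matrix of $\phi$ under $\pi^t_{\hat R_0}$. In the second stage, use the mixture $\mu$ of these policies that maximizes $\log\det\Sigma_\mu$ (Kiefer and Wolfowitz, 1960). First-order optimality gives $\mathrm{tr}(\Sigma_t\Sigma_\mu^{-1})\le d$ for every $t$.

Collect $k$ blocks with $\mu$. For each $t$, apply (12) to these same blocks with $S=\Sigma_0+\Sigma_t$, obtaining $\hat\theta_t$. By a union bound over both stages, with probability at least $1-\delta$ every error $f_t=\langle\hat\theta_t-\theta_*,\phi\rangle$ satisfies

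$$\mathrm{osc}(f_t)^2\le288D^2d/n\le\bar\eta^{-2},\qquad\|f_t\|^2_{\pi^t_{\hat R_0}}\le72d/n.$$

Given $\eta$, put $t=\lfloor\eta\rfloor$ and output the Gibbs policy of $\langle\hat\theta_t,\phi\rangle$ at coefficient $\eta$. Since $\pi_*^\eta\le e\pi_*^t\le e^2\pi^t_{\hat R_0}$, Lemma 3.10 bounds its gap by $36e^3\eta d/n\le\epsilon(\eta)$. The total number of ratings is $2kn$. $\square$

## Appendix B. Proofs from Section 4

### B.1 Proof of Theorem 4.1

Use the instance from Theorem 3.4. Every difference of two of its rewards has mean zero under $\pi_0(\cdot|x)$ for each $x$. So (6) also bounds the centered coverage.

A comparison of $(l,s)$ with $(l',s')$ touches levels $l$ and $l'$. Under $R_{j,i}$ its mean is $\sigma(g+h\xi_i)$, where

$$g=r_l-r_{l'},\qquad h=\gamma_j\big(s\mathbf 1\{l=j\}-s'\mathbf 1\{l'=j\}\big).$$

Write this mean as $b+\alpha\xi_i+\beta$, with

$$b=\sigma(g),\qquad\alpha=\frac{\sigma(g+h)-\sigma(g-h)}2,\qquad\beta=\frac{\sigma(g+h)+\sigma(g-h)}2-\sigma(g).$$

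Since $|g|\le1/2$, we have $b\in[1/4,3/4]$. Since $|h|\le2\gamma_j$ and $|\sigma'|,|\sigma''|\le1/4$,

$$|\alpha|+|\beta|=\max_\pm|\sigma(g\pm h)-\sigma(g)|\le\gamma_j,\qquad|\beta|\le h^2/8\le\gamma_j^2.$$

The extra condition on the tolerance gives $\gamma_j^2\log M\le1$, so (2) holds. Lemma A.2 does not depend on the feedback. The proofs of Lemma A.3 and Theorem 3.4 therefore apply unchanged. $\square$

### B.2 Proof of Theorem 4.2

Apply Lemma C.1 to the functions $F_R(x,a^1,a^2)=\sigma(R(x,a^1)-R(x,a^2))$. Their covering numbers are at most those of $\mathcal R$. On $[-1,1]$ we have $\sigma'\ge1/6$. So for $f=R-R_*$ and two independent actions drawn from $\pi$,

$$\mathbb E(F_R-F_{R_*})^2\ge\frac1{36}\mathbb E\big(f(x,a^1)-f(x,a^2)\big)^2=\frac{V_\pi(f)}{18}.$$

Centered coverage gives $\mathrm{osc}(f)^2\le4D^2V_{\pi_0}(f)$. Hence (10) holds with $18L$ in place of $L$, and both upper bounds follow as before. $\square$

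## Appendix C. Auxiliary Lemma

The following regression bound is standard.

**Lemma C.1.** Let $\mathcal F$ be a class of $[0,1]$-valued functions containing $F_*$. For $t\le T$, let $z_t$ be drawn from a law $P_t$ determined by the past, and let $y_t\in[0,1]$ have conditional mean $F_*(z_t)$. With probability at least $1-\delta$, for every $s\le T$, the least squares fit $\hat F_s$ to the first $s$ observations satisfies

$$\sum_{t\le s}\int(\hat F_s-F_*)^2\,dP_t\le16\log\frac{N_{\mathcal F}(1/T)}\delta+6.$$

*Proof.* Put $Y_t(F)=(F(z_t)-y_t)^2-(F_*(z_t)-y_t)^2$ and $d_t(F)=\int(F-F_*)^2dP_t$. Then $|Y_t|\le1$, $\mathbb E_{t-1}Y_t=d_t$ and $\mathbb E_{t-1}Y_t^2\le4d_t$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E_{t-1}e^{-Y_t/8}\le e^{-d_t/16}$.

Apply the maximal inequality for nonnegative supermartingales, with a union bound over a $1/T$-cover. With probability at least $1-\delta$, for every $F$ in the cover and every $s$,

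$$\sum_{t\le s}d_t(F)\le2\sum_{t\le s}Y_t(F)+16\log\frac{N_{\mathcal F}(1/T)}\delta.$$

Replacing $\hat F_s$ by its nearest point in the cover changes each $d_t$ and each $Y_t$ by at most $2/T$. Since $\sum_{t\le s}Y_t(\hat F_s)\le0$, the claim follows. $\square$
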